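# On the universality of HARA portfolios at long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study frictionless arbitrage-free markets with a nonzero risk premium, in which returns take finitely many values and are i.i.d. or driven by an observed irreducible Markov regime. For every $\varepsilon>0$ and all large $T$, any strategy over $T$ periods is first-order stochastically dominated by a strategy over $(1+\varepsilon)T$ periods which, after an initial lottery, holds at each date only cash and a single one-period optimal HARA portfolio. The HARA family here includes its risk-seeking members. We also find the exact long-run rate at which time in one such market, complete or not, can replace time in another. It is the smallest ratio of HARA yields. For second-order dominance, the relevant utilities are the monotone HARA utilities of Černý et al. (2012).

*Keywords:* Optimal portfolio; Monotone HARA utility; Truncated quadratic utility; Stochastic dominance; Fund separation; Generalized Sharpe ratio

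## 1. Introduction

Mean–variance analysis makes two promises: one fund serves every investor, and one number ranks every market. This paper asks how much of them survives when all we know about investors is that they prefer more to less.

Both promises are kept in the Black–Scholes model with constant coefficients. Any investor with an increasing utility can restrict attention to cash and the tangency fund (Khanna and Kulldorff, 1999). The attainable distributions of discounted wealth depend only on $T\cdot\mathrm{SR}^2$, where $T$ is the horizon and SR is the maximal Sharpe ratio. Thus, for everyone, a unit of time in one market is worth

$$\mathrm{SR}^2/\mathrm{SR}'^2 \tag{1.1}$$

units of time in another.

With general discrete-time returns, neither promise is kept. Exact fund separation requires special preferences (Cass and Stiglitz, 1970), and the Sharpe ratio is not even monotone. Černý (2003) restores monotonicity by means of generalized Sharpe ratios, one for each HARA utility. Černý et al. (2012) show that the optimal portfolios of the monotone HARA family, which includes truncated quadratic utility, are also optimal up to leverage for power divergence preferences. Černý et al. (2025) describe how the monotone Sharpe ratio compounds when returns are independent. Each of these results concerns a parametric class of investors.

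We show that, at long horizons, HARA portfolios serve all investors. We work in finite-state markets with i.i.d. or regime-switching returns, and we add to the monotone HARA family its risk-seeking continuation. Theorem 1 says that (1.1) is then replaced by the smallest ratio of HARA yields, and that any smaller rate is attained by holding one HARA portfolio at a time. Comparing a market with itself, we find that switching among finitely many HARA portfolios costs an arbitrarily small fraction of the horizon. The horizon beyond which this holds is the same for all preferences that respect first-order stochastic dominance.

The closest earlier result is the theorem of Mu et al. (2021) on Blackwell dominance in large samples. Combined with the distributional pricing of Dybvig (1988), it gives our second-order formula when both markets are complete and i.i.d. That argument needs a unique pricing kernel and concave utility, and it does not identify the portfolios to be held. Aubrun and Nechita (2009) and Mu et al. (2024) treat first-order dominance between sums of i.i.d. variables, where there is no strategy to choose. Turnpike theorems (Dybvig et al., 1999; Guasoni et al., 2014) give convergence of optimal portfolios for a fixed concave utility that is asymptotically isoelastic. Our conclusion concerns attainable distributions, and needs neither concavity nor any asymptotic condition on utility.

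## 2. Main result

A *market* $M$ consists of a finite set of regimes, an initial regime, an irreducible transition matrix $\Pi$, and a vector of excess returns $X^i$ for each regime $i$. Throughout, each $X^i$ takes finitely many values and is arbitrage free, meaning that $\alpha X^i\ge0$ implies $\alpha X^i=0$. We also assume that $E(X^i)\ne0$ for some $i$.

In period $t$ the investor knows the past and the regime $i_t$, and chooses a portfolio $\alpha_t$. The return $X_t\sim X^{i_t}$ and the next regime are then drawn independently. The *gain* over $T$ periods, in units of the riskless asset, is $Y=\sum_{t\le T}\alpha_tX_t$. A strategy may depend on an independent lottery with finitely many outcomes, drawn at time $0$.

Write $Y\succeq_1Y'$ if $Eu(Y)\ge Eu(Y')$ for all nondecreasing $u:\mathbb R\to[-\infty,\infty)$. Write $Y\succeq_2Y'$ if this holds for all such $u$ that are concave.

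Let $\mathcal U_1$ consist of the utilities

$$-\big((1-x)^+\big)^b,\qquad -(1+x)^{-b}\ \ (x>-1),\qquad (1+x)^b\ \ (x\ge-1), \tag{2.1}$$

where $b>0$ and the value outside the stated range is $-\infty$. Let $\mathcal U_2$ consist of the first type with $b>1$, the second type, and the third type with $b<1$. Up to normalization, $\mathcal U_2$ is the monotone HARA family $\{f_\gamma:\gamma\in\mathbb R\setminus\{0,1\}\}$ of Černý et al. (2012), with $\gamma=1-b$, $1+b$ and $1-b$, respectively.

For $u\in\mathcal U_1$, fix a maximizer $\hat\alpha_u(X)$ of $Eu(\alpha X)$ and put

$$\lambda_u(X)=\frac{Eu(\hat\alpha_u(X)X)}{u(0)},\qquad R_u(M)=\Big|\ln\operatorname{spr}\big(\operatorname{diag}(\lambda_u(X^i))\,\Pi\big)\Big|, \tag{2.2}$$

where spr is the spectral radius. We call $R_u(M)$ the *yield* of $M$ for $u$.

With i.i.d. returns, $R_u=|\ln\lambda_u(X)|$. For $f_\gamma$, the number $\lambda_u^{1/\gamma}$ is the leverage factor in Theorem 1(iii) of Černý et al. (2012). For truncated quadratic utility, $R_u=\ln(1+\overline{\mathrm{SR}}^2)$, where $\overline{\mathrm{SR}}$ is the arbitrage-adjusted Sharpe ratio.

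Given $U\subset\mathcal U_1$, a *$U$-strategy* is one in which every $\alpha_t$ is a nonnegative multiple of $\hat\alpha_u(X^{i_t})$ for some $u\in U$. The multiple and the choice of $u$ may depend on the past and on the lottery.

**Theorem 1.** *Let $M$ and $M'$ be markets. For $d\in\{1,2\}$, let $N_d(T)$ be the largest $N$ such that every gain of $M'$ over $N$ periods is $\succeq_d$-dominated by a gain of $M$ over $T$ periods. Then*

$$\lim_{T\to\infty}\frac{N_d(T)}{T}=\rho_d:=\inf_{u\in\mathcal U_d}\frac{R_u(M)}{R_u(M')}>0. \tag{2.3}$$

*Moreover, for every $0<\rho<\rho_1$ there are a finite set $U\subset\mathcal U_1$ and a number $T_0$ with the following property. For $T\ge T_0$, every gain of $M'$ over $\lfloor\rho T\rfloor$ periods is $\succeq_1$-dominated by the gain of a $U$-strategy in $M$ over $T$ periods.*

The case $M'=M$ is a fund separation theorem.

**Corollary 2.** *For every market and every $\varepsilon>0$ there are a finite set $U\subset\mathcal U_1$ and a number $T_0$ such that, for $T\ge T_0$, every gain over $T$ periods is $\succeq_1$-dominated by the gain of a $U$-strategy over $\lfloor(1+\varepsilon)T\rfloor$ periods.*

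The corollary applies at once to divergence preferences, rank-dependent utility, quantile criteria and goal reaching. Expected utility maximizers do not need the lottery, since one of its outcomes is at least as good as the lottery itself. The same holds for divergence preferences, which are suprema of expected utilities (Ben-Tal and Teboulle, 2007; Černý et al., 2012, Theorem 7).

Theorem 1 also identifies all additive monotone substitutes for the squared Sharpe ratio. Consider markets with one regime. Let $X\oplus X'$ be a return vector that spans the gains from trading first in $X$ and then in an independent $X'$. A real-valued index $\mathcal I$ is *additive* if $\mathcal I(X\oplus X')=\mathcal I(X)+\mathcal I(X')$. It is *$d$-monotone* if $\mathcal I(X)\ge\mathcal I(X')$ whenever every one-period gain of $X'$ is $\succeq_d$-dominated by one of $X$.

Put $r_u=R_u/\omega_u$, where $\omega_u$ equals $1$, $b/(1+b)$ and $b$ for the three types in (2.1). Lay the three parameter ranges end to end, joining the first two at $b=\infty$ (exponential utility) and the last two at $b=0$ (logarithmic utility). With the two outer endpoints, this gives a compact interval $\bar{\mathcal U}_1$. By Lemma 4 below, $u\mapsto r_u(X)$ extends to a positive continuous function on it. Let $\bar{\mathcal U}_2$ be the closure of $\mathcal U_2$.

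**Corollary 3.** *An index is additive and $d$-monotone if and only if $\mathcal I(X)=\int r_u(X)\,m(du)$ for some finite Borel measure $m$ on $\bar{\mathcal U}_d$.*

## 3. Numerical example

In a complete i.i.d. market with one-period pricing kernel $z$, the yield for $f_\gamma$ is $|\gamma\ln E(z^a)|$, where $a=1-1/\gamma$.

Let the kernel $z$ of $M$ take the values $\frac{12}{35}(1,4,16)$ with probabilities $\frac1{72}(30,41,1)$. Let the kernel $z'$ of $M'$ take the values $\frac{12}{35}(2,8)$ with probabilities $\frac1{72}(61,11)$.

**Table 1.** Yields for monotone HARA utilities.

| $\gamma$ | $1/2$ | $2$ | $-2$ | $-1$ | $-1/2$ |
|---|---|---|---|---|---|
| $M$ | 0.245 | 0.117 | 0.325 | 0.430 | 0.665 |
| $M'$ | 0.128 | 0.093 | 0.323 | 0.437 | 0.616 |

With $t=2^a$,

$$E(z^a)-E(z'^a)=\tfrac1{72}\big(\tfrac{12}{35}\big)^a(t-1)(t-2)(t-3)(t-5).$$

Since $\ln E(z^a)$ has the sign of $a(a-1)$, market $M$ has the strictly higher yield exactly when $t\notin[3,5]$. In particular, every investor with $\gamma>0$ prefers $M$. Yet truncated quadratic utility gives $\rho_2<0.99$.

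The roots $3$ and $5$ may be replaced by any $0<t_1<t_2$ with $1,2\notin[t_1,t_2]$. The coefficients of the resulting quartic alternate in sign. The absolute values of the even and of the odd coefficients define two laws on the powers of $2$, with equal mass and equal mean. After normalization, these are kernels whose ranking is reversed only for $t_1<t<t_2$. Hence no interval of values of $\gamma$ can be left out of the formula for $\rho_2$.

The risk-seeking utilities cannot be left out of $\rho_1$ either. Let $X=\pm1$ with probabilities $3/4$ and $1/4$. Let $X'$ consist of $X$ and an independent fair bet

$$\xi=\begin{cases}1&\text{with probability }1-\theta,\\ 1-1/\theta&\text{with probability }\theta.\end{cases} \tag{3.1}$$

Risk-averse investors ignore $\xi$, so $\rho_2=1$. For $u=(1+x)^b$, however, $R_u(M)\le b\ln2$ and $R_u(M')\ge(b-1)\ln(1/\theta)$. Thus $\rho_1\le\ln2/\ln(1/\theta)$, which can be arbitrarily small.

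## 4. Dominating strategies in a general framework

We shall treat a block of periods as a single period. This leads to a setting in the style of Dubins and Savage (1965).

### 4.1. Gambles and their profiles

Let $K$ be an arbitrage-free linear space of *gambles*, that is, of random variables on a finite probability space without null outcomes. Its *profile* consists of three functions of $b>0$:

$$
\begin{aligned}
c_K(b)&=-\ln\min_{G\in K}E\big((1-G)^+\big)^b,\\
g_K(b)&=-\ln\min_{G\in K,\,G>-1}E(1+G)^{-b},\\
k_K(b)&=b^{-1}\ln\max_{G\in K,\,G\ge-1}E(1+G)^b.
\end{aligned}
$$

Powers are taken inside the expectation, and values at $0$ and $\infty$ are limits. We fix one optimizer for each problem and call it a *HARA gamble*.

**Lemma 4.** *The optimizers exist, and the three functions are bounded and continuous. The function $c_K$ is nonincreasing, $k_K$ is nondecreasing, and $g_K$ is nondecreasing and concave. Moreover, $c_K(\infty)=g_K(\infty)$, and $g_K(b)/b\uparrow k_K(0)$ as $b\downarrow0$. If some gamble has positive mean, then $c_K(\infty)>0$ and $k_K(0)>0$.*

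A *generalized market* has finitely many regimes and one such space $K_i$ for each regime. In each period the investor picks a gamble from the space of the current regime. The outcome of the period determines both its payoff and the next regime. Consider two generalized markets $M$ and $M'$, with spaces $K_i$ and $K'_j$.

**Assumption 1.** Each $K_i$ contains a gamble with positive mean. There is $\nu>1$ such that $c_{K_i}\ge\nu c_{K'_j}$, $g_{K_i}\ge\nu g_{K'_j}$ and $k_{K_i}\ge\nu k_{K'_j}$ for all $i$ and $j$.

**Theorem 5.** *Under Assumption 1, there is a finite set of HARA gambles of $M$ with the following property. For all large $T$, every gain of $M'$ over $T$ periods is $\succeq_1$-dominated by a gain of $M$ over $T$ periods that uses only nonnegative multiples of these gambles.*

Assumption 1 is in force for Lemmas 6 and 7 and Propositions 8 and 9. Put $c=\nu^{-1}\min_ic_{K_i}$, and define $g$ and $k$ likewise. These functions have the properties listed in Lemma 4, and they bound the profiles of $M'$ from above. Fix $\mu\in(1,\nu)$ and set

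$$\kappa=c(\infty),\qquad k_0=k(0),\qquad\delta=(\mu-1)\kappa,\qquad\Delta=(\mu-1)k_0,$$

$$I(r)=\sup_{b>0}\{g(b)-br\},\qquad J(r)=\sup_{b>0}b\{r-k(b)\}.$$

On $[0,\infty)$, the function $I$ is continuous, nonnegative and nonincreasing, with $I(0)=\kappa$. It is positive exactly when $r<k_0$. The function $J$ is convex and nondecreasing, and it vanishes exactly when $r\le k_0$. It is finite for $r<k(\infty)$ and infinite for $r>k(\infty)$. We put $J(-\infty)=0$.

Fix $p\in(0,e^{-\kappa}]$ such that, in both markets, every outcome has probability at least $p$ and every gamble satisfies $\min G\le-p\max|G|$. Such a $p$ exists by absence of arbitrage and compactness.

A *menu* $\mathcal G_i\subset K_i$ is a finite set of nonnegative multiples of HARA gambles that contains $0$.

**Lemma 6.** *For $\mu'\in(1,\nu)$ and $\bar b<\infty$ there are menus such that each of the inequalities*

$$E\big((1-G)^+\big)^b\le e^{-\mu'c(b)},\qquad E(1+G)^{-b}\le e^{-\mu'g(b)},\qquad E(1+G)^b\ge e^{\mu'bk(b)} \tag{4.1}$$

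*has a solution $G$ in every $\mathcal G_i$. This holds for each $b\in(0,\bar b]$ in the first two inequalities, and for each $b>0$ in the third. In the last two, the solution satisfies $G>-1$.*

### 4.2. Repaying a debt

An investor who owes $y$ and stakes $yG$ ends the period owing $y(1-G)^+$. A *penalty* is a nondecreasing function $h:[0,\infty)\to[0,\infty]$ with $h(0)=0$. Define

$$Ah(y)=\max_i\min_{G\in\mathcal G_i}Eh\big(y(1-G)^+\big),\qquad A'h(y)=\inf_{W'\in\mathcal W'}Eh(yW').$$

Here $\mathcal W'$ consists of all $(1-G')^+$ with $G'\in\bigcup_jK'_j$, together with a $\{0,1\}$-valued variable of mean $e^{-\kappa}$. Both operators map penalties to penalties, and

$$ph\le Ah,\qquad ph\le A'h\le e^{-\kappa}h. \tag{4.2}$$

The next lemma extends the comparison of power penalties to all penalties, uniformly.

**Lemma 7.** *For every $\varepsilon>0$ there are menus and a constant $C$ such that*

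$$A^th(e^{-\varepsilon t}y)\le Ce^{-\delta t}A'^th(y)$$

*for all penalties $h$, all $y>0$ and all integers $t\ge0$.*

Its proof adapts the doubling of variables used for Hamilton–Jacobi equations (Crandall and Lions, 1983).

### 4.3. Construction of the dominating strategy

Fix a gain $Y'$ of $M'$ over $T$ periods that uses no lottery. Let $F$ be its distribution function, and define the penalty

$$h(0)=0,\qquad h(y)=1/F(-y)\quad(y>0).$$

From now on, constants and the meaning of "large $T$" do not depend on $Y'$, and constants do not depend on $T$.

We first attach to $Y'$ a random credit line $\tilde S$. The losses of $Y'$ limit the size of the credit line, and the credit line limits the profits of $Y'$. For $x\ge0$, put

$$\Gamma_x(0)=0,\qquad\Gamma_x(s)=\exp\Big\{-TJ\Big(\frac1T\ln\frac{x}{Ts}\Big)\Big\}\quad(s>0).$$

This function is nondecreasing in $s$.

**Proposition 8.** *There is a finitely valued random variable $\tilde S\ge0$, with smallest value $s_*$, such that:*

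*(i) $A'^Th(\tilde S)\le CTe^{\delta T/2}p^{-T}$ and $E\,A'^Th(\tilde S)\le CT^2e^{\delta T/2}$;*

*(ii) for every $\zeta>0$ there is a constant $\beta>0$ such that, if $T$ is large and $s_*>0$,*

$$F(s_*e^{Tr})\ge e^{-T(I(r^+)+\zeta)}\qquad\text{for all }r\ge-\beta;$$

*(iii) $1-F(x)\le T\,\Gamma_x(s_*)+Te^{-\delta T/2}E\,\Gamma_x(\tilde S)$ for all $x\ge0$.*

The investor in $M$ draws a value $s$ of $\tilde S$ and proceeds in three stages. She first earns a small stake, using Lemma 7 to limit her losses. She then pursues a randomly chosen growth rate. If she falls behind it, she turns to cautious investment.

**Proposition 9.** *For every $\zeta>0$ there are menus with the following property. For large $T$ and each positive value $s$ of $\tilde S$, some strategy in $M$ that uses only nonnegative multiples of menu gambles has a $T$-period gain $Y^s$ and an event $\mathcal E$ such that:*

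*(i) $P(Y^s\le x,\ \mathcal E)\le Ce^{-\delta T}A'^Th(s)\,F(x)$ for all $x$;*

*(ii) $Y^s\ge se^{-\zeta T}$ outside $\mathcal E$;*

*(iii) $P(Y^s\le se^{Tr},\ \mathcal E^c)\le e^{-T(\mu I(r/\mu)-\zeta)}$ for $0\le r\le\mu k_0$;*

*(iv) $P(Y^s>se^{Tr})\ge e^{-T(J(r-\Delta/2)+\zeta)}$ for $-\infty\le r\le k(\infty)+\Delta/4$.*

Theorem 5 follows by matching the two propositions. Theorem 1 then follows from Theorem 5 and the block estimate in Appendix A.

## 5. Final remarks

In the markets of Section 2, one-period HARA problems determine the long-run comparison of markets, and their solutions supply all the funds that are needed. Solvency constraints are respected automatically. If $Y'\ge-w$ and $Y\succeq_dY'$, then $Y\ge-w$, and by absence of arbitrage the same bound holds at all earlier dates.

The results have three limits. First, they are accurate to first order in the horizon. We do not estimate $T_0$, we do not decide dominance at equal horizons when $\rho_d=1$, and we do not claim that exactly optimal portfolios converge. Second, the funds do not depend on preferences, but the rule for switching and scaling them does. Third, we use finiteness of the set of outcomes through the constant $p$. General bounded returns and continuous time are not covered.

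## Appendix A. Yields over several periods

Let $M$ be a market as in Section 2, and let $u\in\mathcal U_1$. Homogeneity and absence of arbitrage give

$$\sup_\alpha Eu(x+\alpha X^i)=\lambda_u(X^i)\,u(x)\qquad\text{for all }x.$$

By backward induction, the maximal expected utility over $m$ periods from regime $i$ is $u(0)E_i\prod_{t\le m}\lambda_u(X^{i_t})$. It is attained by a $\{u\}$-strategy, as in Mossin (1968). For each $u$, it is a strictly increasing function of

$$R_{u,m,i}=\Big|\ln E_i\prod_{t\le m}\lambda_u(X^{i_t})\Big|.$$

**Lemma 10.** *There is $C$ such that, for all $u\in\mathcal U_1$, $m$ and $i$,*

$$|R_{u,m,i}-mR_u(M)|\le CR_u(M),\qquad\omega_u/C\le R_u(M)\le C\omega_u.$$

**Proof.** The numbers $a_i=\ln\lambda_u(X^i)$ have a common sign. Put $\|a\|=\max_i|a_i|$. By Lemma 4, $\|a\|/\omega_u$ is bounded above and away from zero. Let $e^{\ell(a)}$ and $v$ be the Perron root and vector of $\operatorname{diag}(e^{a_i})\Pi$. Then $R_u=|\ell(a)|\le\|a\|$ and

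$$|R_{u,m,i}-mR_u|\le\ln(\max v/\min v).$$

The right side is at most $C\|a\|$. Near $a=0$, this holds because the normalized Perron vector is smooth in $a$ and has equal entries at $a=0$. Away from $0$, it follows from irreducibility and the bound $v_j/v_i\le e^{\|a\|}/\Pi_{ij}$ for $\Pi_{ij}>0$.

It remains to show that $|\ell(a)|\ge\|a\|/C$. The function $\ell$ is smooth, convex and strictly increasing in each coordinate. It vanishes at $0$, where its gradient is the stationary law of $\Pi$, which is strictly positive. For $a\ge0$, convexity gives the claim. The vectors $a\le0$ that occur form a bounded set, so for them the claim follows from the gradient at $0$ and compactness. ∎

## Appendix B. Proofs

We write $E_t$ for expectation given the information at the end of period $t$. Put

$$\phi(z)=\exp\{-(z^-)^2/\sqrt T\},\qquad b(z)=2z^-/\sqrt T.$$

Since $((z+\xi)^-)^2\le(z^--\xi)^2$, every random variable with $|\xi|\le C$ satisfies

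$$E\phi(z+\xi)\ge e^{-C^2/\sqrt T}\,\phi(z)\,Ee^{b(z)\xi}. \tag{B.1}$$

Also $\phi\le1$, and $\phi(z)\le e^{-T^{7/6}}$ for $z\le-T^{5/6}$.

**Proof of Lemma 4.** By absence of arbitrage, the set $\{G\ge-1\}$ is compact, and $E((1-G)^+)^b$ is coercive in $G$. So the optimizers exist. The latter expectation is at least the smallest probability of an outcome, so $c_K$ is bounded.

Replace $G$ by $G/b$ in the first two problems. As $b$ increases, $((1-G/b)^+)^b$ increases to $e^{-G}$. For $b\ge b_0>0$, the minimization can therefore be restricted to one compact set, on which the objective is jointly continuous up to $b=\infty$. Hence $c_K$ is continuous and decreases to $-\ln\min Ee^{-G}$. Likewise $(1+G/b)^{-b}$ decreases to $e^{-G}$, so $g_K$ increases to the same limit.

For concavity, let $b=\theta b_1+(1-\theta)b_2$ and $w=\theta b_1/b$, and let $G_1,G_2$ be optimal at $b_1,b_2$. Then

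$$1+wG_1+(1-w)G_2\ge(1+G_1)^w(1+G_2)^{1-w},$$

and Hölder's inequality gives $g_K(b)\ge\theta g_K(b_1)+(1-\theta)g_K(b_2)$.

Let $\|\cdot\|_b$ be the power mean of order $b\in[-\infty,\infty]$. The function $b\mapsto\sup_{G>-1}\ln\|1+G\|_b$ is bounded and nondecreasing. It equals $k_K(b)$ at $b>0$ and $g_K(b)/b$ at $-b<0$. Restricting to $G\ge-1+\theta$ changes it by at most $-\ln(1-\theta)$ and makes it continuous. So it is itself continuous.

Positivity follows by using a small multiple of a gamble with positive mean. ∎

**Proof of Lemma 6.** At a given $b$, each inequality in (4.1) holds strictly for the corresponding HARA gamble. In the third, we multiply that gamble by a factor slightly below $1$ to get $G>-1$. The same gambles work in a neighborhood of $b$. By compactness, only the ends of the ranges remain.

Let $G$ be optimal for the first problem at a small $b_0$. Then

$$\lim_{b\downarrow0}E\big((1-2G)^+\big)^b=P(2G<1)\le2^{b_0}e^{-\nu c(b_0)}<e^{-\mu'c(0)}.$$

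So $2G$ solves the first inequality for all small $b$.

Let $G$ be optimal for the second problem at a small $b_0$. Then $\ln\|1+G\|_b\ge\nu g(b_0)/b_0>\mu'k_0$ for all $b\ge-b_0$. So $G$ solves the second and third inequalities for all small $b>0$.

Finally, a slightly reduced optimizer of the third problem at a large $b_1$ has $\ln\|1+G\|_b>\mu'k(\infty)$ for all $b\ge b_1$. ∎

**Proof of Lemma 7.** Fix $\mu'\in(\mu,\nu)$ and put $\zeta=(\mu'-\mu)\kappa/2$. Choose $\bar b$ with $\varepsilon\bar b/2\ge\delta+\ln(1/p)$, and take the menus of Lemma 6.

For $W'\in\mathcal W'$, put $\hat W=\min(W',L)1_{\{W'\ge1/L\}}$, so that $\hat W\le W'$. We claim that, for some $L\ge2$ that does not depend on $W'$,

$$E\hat W^b\ge e^{-c(b)-\zeta}\qquad\text{for all }b>0. \tag{B.2}$$

This is clear for the $\{0,1\}$-valued variable, because $c\ge\kappa$. For $W'=(1-G')^+$, we have

$$P(W'>1/2)=\lim_{b\downarrow0}E\big((1-2G')^+\big)^b\ge e^{-c(0)}.$$

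So $E\hat W^b\ge2^{-b}e^{-c(0)}$, which gives (B.2) for $b$ below some $b_0>0$. For $b\ge b_0$, either $\max W'>L$ and $E\hat W^b\ge pL^{b_0}$, or else $E\hat W^b\ge e^{-c(b)}-L^{-b_0}$. The claim thus holds for all large $L$. We take $L$ so large that, in addition, all nonzero values of $(1-G)^+$ for menu gambles $G$ lie in $[1/L,L]$.

Let $w(z)=2\bar b\,e^{\theta z}/\theta$ for $z\le0$. Choose $\theta>0$ so small that

$$\theta\max(\varepsilon,2\ln L)\le\ln2,\qquad\bar b\,\theta\,(2\ln L)^2\le\zeta.$$

Write $H_t(y)=A^th(e^{-\varepsilon t}y)$ and $H'_t=A'^th$. We prove by induction that

$$H_t(y)\le e^{w(\ln(y/y'))-\delta t}H'_t(y')\qquad\text{for all }0<y\le y'. \tag{B.3}$$

The lemma is the case $y=y'$. For $t=0$, (B.3) holds because $h$ is nondecreasing and $w\ge0$. Assume it for $t$, and put $z=\ln(y/y')$ and $b=w'(z)$.

*Case 1: $b\ge\bar b$.* The zero gamble gives $H_{t+1}(y)\le H_t(e^{-\varepsilon}y)$. Also $w(z-\varepsilon)\le w(z)-\varepsilon\bar b/2$, and $H'_t\le H'_{t+1}/p$ by (4.2). The choice of $\bar b$ now gives (B.3) for $t+1$.

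*Case 2: $b<\bar b$.* Then $z\le-2\ln L$. For $|v|\le2\ln L$, Taylor's formula gives

$$w(z+v-\varepsilon)\le w(z+v)\le w(z)+bv+\zeta.$$

In any given regime, let $W=(1-G)^+$, where $G$ solves the first inequality of (4.1) at $b$. Take any $W'\in\mathcal W'$, independent of $W$. The induction hypothesis at the pair $(e^{-\varepsilon}yW,\,y'\hat W)$ gives

$$\hat W^b\,H_t(e^{-\varepsilon}yW)\le e^{w(z)+\zeta-\delta t}\,W^b\,H'_t(y'W').$$

If $W$ or $\hat W$ vanishes, the left side is zero, with the convention $0\cdot\infty=0$. By (4.1) and (B.2),

$$EW^b/E\hat W^b\le e^{-(\mu'-1)\kappa+\zeta}=e^{-\delta-\zeta}.$$

Taking expectations, we get

$$EH_t(e^{-\varepsilon}yW)\le e^{w(z)-\delta(t+1)}EH'_t(y'W').$$

The maximum over regimes and the infimum over $W'$ give (B.3) for $t+1$. ∎

**Proof of Proposition 8.** Let $Y'_t$ be the gain after $t$ periods. Put $S_0=0$. Let $S_t$ be the larger of $S_{t-1}$ and the greatest value that $-Y'_t$ can take, given the first $t-1$ periods. Thus $S_t$ is known at time $t-1$. For $s>0$, define

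$$\tau_s=\min\{t:S_t\ge s\},\qquad\pi(s)=E(e^{\kappa\tau_s};\tau_s\le T),\qquad\hat\pi(s)=\min\Big\{1,\ e^{\delta T/2}\sup_{s'\ge s}\pi(s')\Big\}.$$

The function $\hat\pi$ is a nonincreasing, left-continuous step function that vanishes for large $s$. Its nonzero values are at least $p^T$. Define the law of $\tilde S$ by $P(\tilde S\ge s)=\hat\pi(s)$. Then

$$P(S_T\ge s)\le\pi(s)\le e^{-\delta T/2}P(\tilde S\ge s)\qquad\text{for }s>s_*. \tag{B.4}$$

(i) If $0=q_0<p^T\le q_1<\dots<q_n\le1$, then

$$\sum_j\frac{q_j-q_{j-1}}{q_j}\le1+T\ln(1/p). \tag{B.5}$$

Hence $Eh((Y')^-)\le CT$. By backward induction, $E_th((Y')^-)\ge A'^{T-t}h((Y'_t)^-)$. By (4.2), $A'^{T-t}h\ge e^{\kappa t}A'^Th$. On $\{\tau_s=t\}$, the event $Y'_t\le-s$ has conditional probability at least $p$. Summing over $t$ gives

$$p\,\pi(s)\,A'^Th(s)\le CT.$$

As $A'^Th$ is nondecreasing, it follows that $\hat\pi(s)A'^Th(s)\le CTe^{\delta T/2}$. This gives the first bound. The second follows because $E(1/\hat\pi(\tilde S);\tilde S>0)\le CT$, again by (B.5).

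(ii) We may assume $\zeta<\delta$. Put $s=2s_*$ and $\tau=\tau_s$. On $\{t<\tau\}$, we have $Y'_t>-s$ whatever the outcome of period $t$.

Suppose that $\psi_t\in[0,1]$ is adapted and that $E_{t-1}\psi_t\ge e^{-a}\psi_{t-1}$ on $\{t<\tau\}$, where $0\le a\le\kappa+\delta/4$. Stop $e^{at}\psi_t$ at the stopping time $(\tau-1)\wedge T$. By (B.4),

$$\psi_0\le e^{aT}E(\psi_T;\tau>T)+e^{-\delta T/4}. \tag{B.6}$$

Choose $r_1>0$ such that $I(r-r_1)\le I(r)+\zeta/4$ for all $r\ge r_1$. We apply (B.6) twice.

First choose $b$ with $c(b)\le\kappa+\zeta/4$. Put $\beta=\zeta/(4b)$ and $x=s_*e^{-\beta T}$. Take

$$\psi_t=\big((x-Y'_t)^+/(x+s)\big)^b,\qquad a=c(b).$$

Since $\psi_0\ge3^{-b}e^{-\zeta T/4}$, we get $F(x)\ge e^{-T(\kappa+3\zeta/4)}$ for large $T$. This proves (ii) for $-\beta\le r\le r_1$.

Next let $r_1\le r\le k_0+r_1$. Larger $r$ then follow by monotonicity of $F$. For $t<\tau$, write $(s+Y'_t)/(s+Y'_{t-1})=1+G_t$, where $G_t$ is a gamble of $M'$ with $-1<G_t\le1/p$. Put

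$$\xi_t=r-r_1-\ln(1+e^{-r_1/2}G_t),\qquad Z_t=\xi_1+\dots+\xi_t.$$

The $\xi_t$ are bounded by a constant, and $E_{t-1}e^{b\xi_t}\ge e^{-I(r-r_1)}$ for all $b\ge0$. By (B.1), we may take $\psi_t=\phi(Z_t)$ and $a=I(r-r_1)+C/\sqrt T$ in (B.6). For large $T$, this gives

$$P(\tau>T,\ Z_T\ge-T^{5/6})\ge e^{-T(I(r)+\zeta)}.$$

Since $1+G_t\le e^{r_1/2}(1+e^{-r_1/2}G_t)$, on this event we have

$$Y'\le s\exp\{T(r-r_1/2)+T^{5/6}\}\le s_*e^{Tr}.$$

(iii) Put $V_t=Y'_t+S_t$. It is nonnegative whatever the outcome of period $t$. Hence

$$V_t=(V_{t-1}+S_t-S_{t-1})W_t,$$

where $W_t\ge0$ and $W_t-1$ is a gamble of $M'$. If the bracket vanishes, absence of arbitrage lets us take $W_t=1$. Therefore

$$Y'\le V_T=\sum_{t\le T}(S_t-S_{t-1})W_t\cdots W_T.$$

If $Y'>x$, some term exceeds $x/T$. Also $E_{t-1}(W_t\cdots W_T)^b\le e^{Tbk(b)}$. Markov's inequality gives

$$1-F(x)\le\sum_{t\le T}E\,\Gamma_x(S_t-S_{t-1})\le T\,E\,\Gamma_x(S_T).$$

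Split the last expectation according to whether $S_T\le s_*$, and apply (B.4) to the nondecreasing function $\Gamma_x1_{(s_*,\infty)}$. ∎

**Proof of Proposition 9.** By compactness, there is a finite set $B\subset(0,\infty)$ such that

$$\max_{b\in B}\{\mu g(b)-br\}\ge\mu I(r/\mu)-\zeta/2\qquad\text{for }0\le r\le\mu k_0. \tag{B.7}$$

Let $\mathcal V$ consist of $k_0$ and of those numbers $k_0+j\Delta/4$, $j\ge1$, that are less than $k(\infty)$. The function $J$ is finite on this finite set.

Let $N$ be a large integer. Below, $O(T/N)$ denotes a quantity bounded in absolute value by $CT/N$ for large $T$, with $C$ independent of $N$. Stage 1 uses the menus of Lemma 7 with $\varepsilon=N^{-2}$. Stages 2 and 3 use those of Lemma 6 with $\mu'=\mu$ and $\bar b=\max B$.

*Stage 1.* Put $h_t=A^th$ and $y_j=se^{-2j\varepsilon T}$. Since $h\ge1$ on $(0,\infty)$, inequality (4.2), Lemma 7 and Proposition 8(i) give, for large $T$ and $j\ge1$,

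$$p^T\le h_T(y_j)\le Ce^{-\delta T}A'^Th(s)\le p^{-T}. \tag{B.8}$$

So some $j\in\{1,\dots,N\}$ has $h_T(y_j)\le p^{-2T/N}h_T(y_{j+1})$. Put $y=y_j$, and note that $y\ge se^{-2T/N}$.

Let $Y_t$ be the current gain, and regard $D_t=(y-Y_t)^+$ as a debt. In period $t$, stake $D_{t-1}G$, where $G$ minimizes $Eh_{T-t}(D_{t-1}(1-G)^+)$ over the current menu. Continue until the first time $\tau$ at which $Y_t\ge y/2$. Up to that time, $h_{T-t}(D_t)$ is a supermartingale.

Let $\mathcal E=\{\tau>T\}$. On $\mathcal E\cap\{Y_T\le x\}$, we have $h(D_T)=1/F(Y_T-y)\ge1/F(x)$. Together with (B.8), this proves (i).

The supermartingale property also gives $P(\tau>t)\,h_{T-t}(y/2)\le h_T(y)$. Apply Lemma 7 to the penalty $h_{T-t}$ and use (4.2). For large $T$,

$$h_T(y_{j+1})\le h_T(e^{-\varepsilon t}y/2)\le Ce^{-\mu\kappa t}h_{T-t}(y/2).$$

By the choice of $j$, it follows that

$$P(\tau>t)\le e^{-\mu\kappa t+O(T/N)}\qquad\text{for }0\le t\le T. \tag{B.9}$$

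*Stage 2.* If $\tau\le T$, place $y/4$ in an account and keep the rest in cash. From now on, stake the account on menu gambles $G>-1$, each of which multiplies it by $1+G$. Let $x_t$ be its logarithmic growth since $\tau$. The increments of $x_t$ are bounded, and

$$Y^s\ge\tfrac14y\,(1+e^{x_T})\qquad\text{on }\mathcal E^c. \tag{B.10}$$

This proves (ii) when $N$ is large.

Let the initial lottery pick $v\in\mathcal V$ uniformly. Put $q=v+\Delta$, so that $q\ge\mu k_0$, and let $Z_t=x_t-(t-\tau)q$. Let $\sigma$ be the first time at which $Z_t<-T^{5/6}$. In periods $t\le\sigma$, use a solution of the third inequality of (4.1) at $b=b(Z_{t-1})$, or the zero gamble if $b=0$.

Since $\mu k\ge k+\Delta$, we have $E_{t-1}e^{b(Z_t-Z_{t-1})}\ge e^{-J(v)}$. By (B.1) and optional stopping, given $v$ and the history up to $\tau$,

$$1\le e^{TJ(v)+C\sqrt T}\big(P(\sigma>T)+e^{-T^{7/6}}\big).$$

By (B.9), $\tau\le O(T/N)$ with probability at least $1/2$. With (B.10), we conclude that for each $v\in\mathcal V$,

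$$P\big(Y^s>se^{T(v+\Delta)-O(T/N)}\big)\ge e^{-TJ(v)-o(T)}.$$

Given $r\le k(\infty)+\Delta/4$, take the largest $v\in\mathcal V$ with $v\le\max(k_0,r-\Delta/2)$. Then $v+\Delta\ge r+\Delta/4$ and $J(v)\le J(r-\Delta/2)$. This proves (iv) when $N$ is large.

*Stage 3.* After $\sigma$, we choose the risk aversion by exponential weighting, a device from online learning (Cesa-Bianchi and Lugosi, 2006). For $t\ge\tau$, put

$$w_t=\sqrt T\,\ln\sum_{b\in B}\exp\frac{(t-\tau)\mu g(b)-bx_t}{\sqrt T}.$$

Since $\mu g(b)\le\mu k_0b\le qb$ and $Z_{\sigma\wedge T}\ge-T^{5/6}-C$, we have $w_{\sigma\wedge T}\le o(T)$.

For $t>\sigma$, let $\hat b$ be the mean of $b\in B$ under weights proportional to the summands in $w_{t-1}$. Use a solution of the second inequality of (4.1) at $\hat b$. Hoeffding's lemma, applied to these weights, and the concavity of $g$ give

$$w_t-w_{t-1}\le\mu g(\hat b)-\hat b\,(x_t-x_{t-1})+C/\sqrt T.$$

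Hence $E_{t-1}e^{w_t}\le e^{w_{t-1}+C/\sqrt T}$, and so $E_\tau e^{w_T}\le e^{o(T)}$. For $b\in B$, the bound $g\le\kappa$ and (B.9) now give

$$E(e^{-bx_T};\mathcal E^c)\le e^{-T\mu g(b)+o(T)}E(e^{\mu\kappa\tau};\tau\le T)\le e^{-T\mu g(b)+O(T/N)}.$$

On $\mathcal E^c$, the inequality $Y^s\le se^{Tr}$ implies $x_T\le Tr+O(T/N)$, by (B.10). Markov's inequality and (B.7) prove (iii) when $N$ is large. ∎

**Proof of Theorem 5.** First-order dominance is preserved under mixtures, so we may assume that $Y'$ uses no lottery. Put $r_0=k_0+\Delta/2$, which is less than $\mu k_0$. Choose $\zeta>0$ with

$$3\zeta<\min\{(\mu-1)I(r_0/\mu),\ J(k_0+\Delta/4),\ \delta/2\}.$$

Take $\beta$ from Proposition 8(ii), and apply Proposition 9 with $\min(\zeta,\beta)$.

Draw $\tilde S$ by lottery. If $\tilde S=0$, do not trade, and let $\mathcal E$ be empty. Otherwise let $Y=Y^{\tilde S}$. By part (i) of the two propositions, for large $T$,

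$$P(Y\le x,\ \mathcal E)\le CT^2e^{-\delta T/2}F(x)\le F(x)/2. \tag{B.11}$$

We show that $P(Y\le x)\le F(x)$ for every $x$.

*Case 1: $x<s_*e^{-\beta T}$.* Outside $\mathcal E$ we have $Y\ge s_*e^{-\beta T}>x$, so (B.11) suffices.

*Case 2: $s_*>0$ and $x=s_*e^{Tr}$ with $-\beta\le r\le r_0$.* Since $I$ is nonincreasing,

$$\mu I(r^+/\mu)-I(r^+)\ge(\mu-1)I(r_0/\mu)>3\zeta.$$

As $\tilde S\ge s_*$, Propositions 9(iii) and 8(ii) give $P(Y\le x,\mathcal E^c)\le e^{-\zeta T}F(x)$. Add (B.11).

*Case 3: $x\ge s_*e^{Tr_0}$.* For $s>0$, write $x=se^{Tr}$, allowing $r=-\infty$. For large $T$, we have $\Gamma_x(s)\le e^{-TJ(r-\Delta/4)}$, and this vanishes when $r>k(\infty)+\Delta/4$. Proposition 9(iv) therefore gives

$$E\,\Gamma_x(\tilde S)\le e^{\zeta T}P(Y>x).$$

If $\Gamma_x(s_*)>0$, then $s_*>0$ and $x=s_*e^{Tr}$ with $r_0\le r\le k(\infty)+\Delta/4$. As $\tilde S\ge s_*$, Proposition 9(iv) gives $P(Y>x)\ge e^{-T(J(r-\Delta/2)+\zeta)}$. By convexity,

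$$J(r-\Delta/4)\ge J(r-\Delta/2)+J(k_0+\Delta/4).$$

So in all cases $\Gamma_x(s_*)\le e^{-2\zeta T}P(Y>x)$. Proposition 8(iii) now gives, for large $T$,

$$1-F(x)\le2Te^{-2\zeta T}P(Y>x)\le P(Y>x).\qquad∎$$

**Proof of Theorem 1.** Lemma 10 gives $\rho_d>0$. Suppose that $T$ periods of $M$ dominate $N$ periods of $M'$ in the order $\succeq_d$. Then every $u\in\mathcal U_d$ attains at least as high an expected utility in $M$. By Appendix A,

$$(T+C)R_u(M)\ge(N-C)R_u(M').$$

Hence $\limsup N_d(T)/T\le\rho_d$.

*First order.* Let $\rho<\rho_1$. Choose integers $m,m'$ with $m'/m>\rho$ and

$$\nu:=\rho_1(m-C)/(m'+C)>1.$$

Let $K_i$ be the space of lottery-free gains of $M$ over $m$ periods from regime $i$. Define $K'_j$ in the same way from $m'$ periods of $M'$. These spaces define generalized markets.

The numbers $c_{K_i}(b)$, $g_{K_i}(b)$ and $bk_{K_i}(b)$ are the $R_{u,m,i}$ of Appendix A, and we choose HARA gambles that are generated by $\{u\}$-strategies. Lemma 10 gives the inequalities of Assumption 1. It also gives $R_{u,m,i}>0$ for concave $u$, so each $K_i$ contains a gamble with positive mean.

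Apply Theorem 5 to $\lfloor T/m\rfloor$ blocks, and do not trade in the remaining periods. Since $m'\lfloor T/m\rfloor\ge\rho T$ for large $T$, this proves the last assertion of the theorem, and (2.3) for $d=1$.

*Second order.* Let $\rho<\rho'<\rho_2$. Form $M^+$ by adding to $M$, in each period, an independent copy of the fair bet (3.1). Then $R_u(M^+)\ge R_u(M)$ for all $u$.

By continuity in $b$, there is $\varepsilon\in(0,1)$ such that $R_u(M)\ge\rho'R_u(M')$ on $\mathcal U_2$ and whenever $|b-1|\le\varepsilon$. The remaining utilities are of the first type with $b<1-\varepsilon$, or of the third type with $b>1+\varepsilon$. For these, the gambles $\xi$ and $-\xi$, respectively, give

$$R_u(M^+)\ge|1-b|\ln(1/\theta)\ge\tfrac12\varepsilon\,\omega_u\ln(1/\theta).$$

Since $R_u(M')\le C\omega_u$, a small $\theta$ makes $R_u(M^+)\ge\rho'R_u(M')$ on all of $\mathcal U_1$.

By the first-order case, for large $T$ every gain $Y'$ of $M'$ over $\lfloor\rho T\rfloor$ periods is $\succeq_1$-dominated by a gain $Y^+$ of $M^+$ over $T$ periods. Let $Y$ be the conditional expectation of $Y^+$ given the returns and regimes of $M$. The lottery and the fair bets are independent of these, so the bets average to zero and the averaged portfolios depend only on information available when they are chosen. Thus $Y$ is a gain of $M$. Jensen's inequality gives $Y\succeq_2Y^+\succeq_1Y'$. ∎

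**Proof of Corollary 3.** The argument follows that for Theorem 2 of Mu et al. (2021). By the backward induction of Appendix A, each $r_u$ with $u\in\mathcal U_d$ is additive and $d$-monotone. So are limits and mixtures of these indices.

Conversely, let $\mathcal I$ be additive and $d$-monotone. If $r_\cdot(X)\ge r_\cdot(X')$ on $\bar{\mathcal U}_d$, Theorem 1 gives $T\,\mathcal I(X)\ge(T-o(T))\,\mathcal I(X')$, and so $\mathcal I(X)\ge\mathcal I(X')$.

Every element of the rational span of the functions $r_\cdot(X)$ has the form $(r_\cdot(X)-r_\cdot(X'))/n$. Hence $\mathcal I$ defines a positive $\mathbb Q$-linear functional on this span. The span contains a strictly positive function. The functional is therefore continuous in the supremum norm, and it extends to a positive linear functional on the closure. Krein's extension theorem extends it to $C(\bar{\mathcal U}_d)$, and the Riesz representation theorem gives $m$. ∎

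## References

Aubrun, G., Nechita, I., 2009. Stochastic domination for iterated convolutions and catalytic majorization. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 45, 611–625.

Ben-Tal, A., Teboulle, M., 2007. An old-new concept of convex risk measures: the optimized certainty equivalent. Mathematical Finance 17, 449–476.

Cass, D., Stiglitz, J.E., 1970. The structure of investor preferences and asset returns, and separability in portfolio allocation. Journal of Economic Theory 2, 122–160.

Černý, A., 2003. Generalized Sharpe ratios and asset pricing in incomplete markets. European Finance Review 7, 191–233.

Černý, A., Maccheroni, F., Marinacci, M., Rustichini, A., 2012. On the computation of optimal monotone mean–variance portfolios via truncated quadratic utility. Journal of Mathematical Economics 48, 386–395.

Černý, A., Ruf, J., Schweizer, M., 2025. Dynamically optimal portfolios for monotone mean–variance preferences. arXiv:2503.08272.

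Cesa-Bianchi, N., Lugosi, G., 2006. Prediction, Learning, and Games. Cambridge University Press.

Crandall, M.G., Lions, P.-L., 1983. Viscosity solutions of Hamilton–Jacobi equations. Transactions of the American Mathematical Society 277, 1–42.

Dubins, L.E., Savage, L.J., 1965. How to Gamble If You Must. McGraw-Hill.

Dybvig, P.H., 1988. Distributional analysis of portfolio choice. Journal of Business 61, 369–393.

Dybvig, P.H., Rogers, L.C.G., Back, K., 1999. Portfolio turnpikes. Review of Financial Studies 12, 165–195.

Guasoni, P., Kardaras, C., Robertson, S., Xing, H., 2014. Abstract, classic, and explicit turnpikes. Finance and Stochastics 18, 75–114.

Khanna, A., Kulldorff, M., 1999. A generalization of the mutual fund theorem. Finance and Stochastics 3, 167–185.

Mossin, J., 1968. Optimal multiperiod portfolio policies. Journal of Business 41, 215–229.

Mu, X., Pomatto, L., Strack, P., Tamuz, O., 2021. From Blackwell dominance in large samples to Rényi divergences and back again. Econometrica 89, 475–506.

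Mu, X., Pomatto, L., Strack, P., Tamuz, O., 2024. Monotone additive statistics. Econometrica 92, 995–1031.
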